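# Spurious Local Minimizers of a Riemannian Least Squares Model for Doubly Stochastic Inverse Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Bai, Zhao, and Ching formulated the doubly stochastic inverse eigenvalue problem as a least squares problem on a product manifold. They proved that their Riemannian Fletcher–Reeves method drives the gradient to zero along a subsequence. We show that this cannot be improved to convergence to a solution, even for real spectra of positive symmetric doubly stochastic matrices. For every order $n\ge4$ and every choice of line-search parameters, there is such a spectrum for which the method fails from an open set of starting points. For infinitely many $n$, one such spectrum, with non-Perron eigenvalues of size $O(n^{-1/6})$, gives at least $\exp(n^{4/3}/8)$ permutationally inequivalent local minimizers whose residuals exceed a positive absolute constant. Along another infinite sequence of orders, the residual at a local minimizer can have order $\sqrt n$, which is the largest order possible. The examples come from regular graphs without short even cycles.

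**Key words.** inverse eigenvalue problem, doubly stochastic matrix, spurious local minimizer, Riemannian conjugate gradient method, generalized quadrangle

**AMS subject classifications.** 65F18, 15A18, 15B51, 90C26, 05C50

## 1. Introduction

Let $\mathbf e$ be the vector of ones. A square matrix $C$ with nonnegative entries is stochastic if $C\mathbf e=\mathbf e$, and doubly stochastic if also $C^T\mathbf e=\mathbf e$. It is positive if all its entries are positive. We study the numerical solution of the doubly stochastic inverse eigenvalue problem.

**DSIEP.** *For a prescribed list $\lambda_1=1,\lambda_2,\dots,\lambda_n$, construct a doubly stochastic matrix of order $n$ with this spectrum.*

Explicit constructions are available under sufficient conditions on the list; see, for instance, [11, 12]. For general lists, one may try to minimize the distance between the matrices with the required structure and those with the required spectrum. Gradient flows of this kind were proposed for symmetric nonnegative matrices in [3] and for stochastic matrices in [4]. A conjugate gradient method based on the real Schur form was given for stochastic matrices in [17], and its treatment of nonreal eigenvalues was refined in [13].

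For the DSIEP, Yao, Bai, Zhao, and Ching [16] introduced a least squares cost function $h$, a Riemannian Fletcher–Reeves (RFR) method, and a Riemannian isospectral flow. Their Theorem 4.5 gives $\liminf_k\|\operatorname{grad}h(x^k)\|=0$ from every starting point. Their experiments suggest more, since every reported run that terminated reached an almost zero cost. Later, Wang, Zhao, and Bai [15] developed Newton-CG methods for positive doubly stochastic matrices. These converge to a solution if a certain differential is surjective at an accumulation point. We know of no earlier result that decides whether the model of [16] has nonglobal local minimizers when the data are real and have a positive realization.

In this paper, we construct such minimizers. Each lies in a *trap*, an open set without solutions that neither the isospectral flow nor any descent method with sufficiently short steps can leave. All our lists are real and have positive symmetric doubly stochastic realizations. We prove the following.

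- Traps occur for every $n\ge4$. For any fixed line-search parameters, the list can be chosen so that the unmodified RFR method cannot leave the trap (Theorem 4.2).
- For infinitely many $n$, a single list with $\max_{i\ge2}|\lambda_i|=O(n^{-1/6})$ has at least $\exp(n^{4/3}/8)$ inequivalent traps, on which the residual exceeds a positive absolute constant. The same count holds for traps of the unmodified RFR method, with residuals of order $n^{-2}$ (Theorem 4.4).
- For infinitely many $n$, the worst residual at a local minimizer has order exactly $\sqrt n$ (Theorem 4.6).

The main difficulty is that the model permits nonsymmetric perturbations. Near a symmetric matrix, the second-order change of a function of the eigenvalues has opposite signs in corresponding symmetric and skew-symmetric directions. We show that one such quadratic form nevertheless becomes definite on the face of the Birkhoff polytope given by a regular graph without short even cycles.

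We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius or Euclidean inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\odot$ for the Hadamard product. We set $E:=\mathbf e\mathbf e^T$ and $J:=E/n$. The notation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

Section 2 recalls the model. Section 3 proves a quadratic growth estimate near a regular graph, and section 4 derives the main theorems. Extensions and concluding remarks follow in sections 5 and 6.

## 2. Preliminaries

In this section, we describe the model of [16] for real spectra and give a sufficient condition for solvability.

Let $\Lambda$ be a diagonal matrix containing the prescribed real eigenvalues in any fixed order. Let $\mathcal{OB}$ be the set of real $n\times n$ matrices with rows of unit length, $\mathcal O(n)$ the orthogonal group, and $\mathcal U$ the space of strictly upper triangular matrices. For $x=(Z,Q,U)\in\mathcal M:=\mathcal{OB}\times\mathcal O(n)\times\mathcal U$, put
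$$H(x):=\big(Z\odot Z-Q(\Lambda+U)Q^T,\ (Z\odot Z)^T\mathbf e-\mathbf e\big).$$
The least squares problem is
$$\min_{x\in\mathcal M}\ h(x):=\tfrac12\|H(x)\|^2. \tag{2.1}$$
We call $\|H(x)\|$ the residual. By Schur's theorem, the minimum is zero exactly when the DSIEP is solvable.

The isospectral flow is $\dot x=-\operatorname{grad}h(x)$. The RFR method is [16, Algorithm 3.1], with or without the initial step length proposed there. We need only two of its properties. First, its line search has a parameter $\delta_2>0$ and guarantees
$$x^{k+1}=R_{x^k}(\xi_k),\qquad h(x^{k+1})\le h(x^k)-\delta_2\|\xi_k\|^2, \tag{2.2}$$
where $\xi_k$ is a tangent vector and $R$ is a smooth retraction defined on the whole tangent bundle. Second, the $Z$-component of $R_x(\xi)$ is obtained by normalizing the rows of $Z+\xi_Z$. Here each row of $\xi_Z$ is orthogonal to the corresponding row of $Z$.

**Definition 2.1.** A *trap* is a nonempty open set $\mathcal T\subset\mathcal M$ with the following properties.

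- (T1) $\mathcal T$ contains a local minimizer of $h$, and $\inf_{\mathcal T}h>0$.
- (T2) Every continuous curve that starts in $\mathcal T$ and along which $h$ is nonincreasing stays in $\mathcal T$.
- (T3) There is an $r'>0$ such that $R_x(\xi)\in\mathcal T$ whenever $x\in\mathcal T$, $\|\xi\|\le r'$, and $h(R_x(\xi))\le h(x)$.

Two traps are *inequivalent* if no matrix $Z\odot Z$ arising from one is permutationally similar to such a matrix arising from the other.

A list of real numbers is *paired* if it can be partitioned into nonnegative singletons and pairs with nonnegative sum. The next lemma is a variant of the constructions of Perfect and Mirsky [11] and Soules [12].

**Lemma 2.2.** *If $\lambda_2,\dots,\lambda_n\in(-1,1)$ is paired, then $1,\lambda_2,\dots,\lambda_n$ is the spectrum of a positive symmetric doubly stochastic matrix.*

*Proof.* Let $\mu_1\le\dots\le\mu_m$ be the largest members of the parts, and set $\mu_0=0$ and $\mu_{m+1}=1$. If part $j$ is a pair, its other member $\nu_j$ satisfies $|\nu_j|\le\mu_j$. Partition $\{1,\dots,n\}$ into a singleton $I_0$ and sets $I_1,\dots,I_m$ having the sizes of the parts.

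Let $\Pi_j$ be the orthogonal projection that averages over each of the sets $I_0\cup\dots\cup I_j,\ I_{j+1},\dots,I_m$. If $|I_j|=2$, let $g_j$ be a unit vector supported on $I_j$ and orthogonal to $\mathbf e$. Define
$$C:=\sum_{j=0}^m(\mu_{j+1}-\mu_j)\Pi_j+\sum_{|I_j|=2}\nu_jg_jg_j^T.$$
Then $C=C^T$, $C\mathbf e=\mathbf e$, and $Cg_j=\nu_jg_j$. On the one-dimensional range of $\Pi_{j-1}-\Pi_j$, the matrix $C$ has eigenvalue $\mu_j$.

If $|I_j|=2$, the terms containing $\Pi_0,\dots,\Pi_{j-1}$ contribute $\mu_j/2$ to each entry in $I_j\times I_j$. This dominates the contribution $\pm\nu_j/2$. Since $\Pi_m=J$, every entry of $C$ is at least $(1-\mu_m)/n$. ∎

## 3. The least squares problem near a regular graph

In this section, we associate a prescribed spectrum with a regular graph. We then show that the normalized adjacency matrix is a local least squares solution with nonzero residual.

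**3.1. Construction.** Let $d\ge2$ be an integer and let $1\le s<d$. A symmetric $(0,1)$-matrix $A$ of order $n$ is *$(d,s)$-admissible* if it has the following properties.

- (A1) $A\mathbf e=d\mathbf e$.
- (A2) The bipartite graph joining row $u$ to column $v$ when $A_{uv}=1$ has no cycle of length 4 or 6.
- (A3) The eigenvalues $a_1=d,a_2,\dots,a_n$ of $A$ satisfy $|a_i|\le s$ for $i\ge2$.

Nonzero diagonal entries are allowed. Define
$$p(z):=\gamma+z+\tfrac34\big(z^3-(2d-1)z\big).$$
Here $\gamma=0$, except that $\gamma=1/2$ is also permitted when $A^3$, and hence $A$, has zero diagonal. We use the constants
$$b:=\tfrac12\min\{1,d-s\},\qquad t:=s+b,\qquad L_0:=3t^2+2d,\qquad L:=\frac{2dL_0}{d-t},$$
$$\varepsilon_0:=\frac1{36L^2},\qquad r:=\frac{b^3}{148\,ndL^2}. \tag{3.1}$$
Note that $L\ge2L_0\ge14$ and $d-t\ge b$.

For $0<\varepsilon\le\varepsilon_0$, set $\varphi(z):=z+\varepsilon p(z)$ and
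$$P:=p(A)-p(d)J,\qquad C_*:=\frac Ad,\qquad X_*:=\frac{A+\varepsilon P}{d},\qquad \tau:=\|C_*-X_*\|=\frac{\varepsilon\|P\|}{d}. \tag{3.2}$$
The eigenvalues of $dX_*$ are $y_1=d$ and $y_i=\varphi(a_i)$ for $i\ge2$. Let $\Lambda_A$ be a diagonal matrix with entries $y_i/d$, in any order.

Fix an orthogonal matrix $V$ with first column $\mathbf e/\sqrt n$ such that $V^TAV=\operatorname{diag}(a_1,\dots,a_n)$. For any matrix $\Delta$, write $\widehat\Delta:=V^T\Delta V$. The divided difference of $p$ is
$$p[z,z']=1-\tfrac34(2d-1)+\tfrac34(z^2+zz'+z'^2).$$
We put
$$c_{ij}:=p[a_i,a_j],\qquad \psi(\Delta):=\sum_{i,j=1}^nc_{ij}\widehat\Delta_{ij}\widehat\Delta_{ji}.$$

**3.2. Basic properties.** The first lemma explains the choice of $p$. Part (i) controls perturbations outside the support of $A$, and part (ii) controls those inside it.

**Lemma 3.1.** *Let $A$ be $(d,s)$-admissible.*

(i) *The entries of $E-p(A)$ vanish on the support of $A$ and are at least $1/4$ elsewhere. In particular, $\tau>0$.*

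(ii) *If $\Delta$ vanishes outside the support of $A$ and $\Delta\mathbf e=0$, then*
$$\psi(\Delta)\le-\tfrac12\|\Delta\|^2+\tfrac34\|\Delta^T\mathbf e\|^2.$$

*Proof.* The matrix $A_3:=A^3-(2d-1)A$ counts nonbacktracking walks of length three from rows to columns in the bipartite graph. By (A2), $A+A_3$ is a $(0,1)$-matrix. Since $p(A)=\gamma I+A+\frac34A_3$, the first assertion of (i) follows. Also $A\ne E$ by (A2), so $p(A)$ is not a multiple of $E$ and $P\ne0$.

For (ii), the definition of $\psi$ gives
$$\psi(\Delta)=\big(1-\tfrac34(2d-1)\big)\operatorname{tr}\Delta^2+\tfrac32\operatorname{tr}(A^2\Delta^2)+\tfrac34\operatorname{tr}(A\Delta A\Delta).$$
If $\Delta_{uv}\Delta_{vu'}\ne0$, then $(A^2)_{u'u}$ equals $d$ for $u=u'$ and equals $1$ otherwise, by (A2). Hence
$$\operatorname{tr}(A^2\Delta^2)=\mathbf e^T\Delta^2\mathbf e+(d-1)\operatorname{tr}\Delta^2=(d-1)\operatorname{tr}\Delta^2.$$
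Again by (A2), a product $\Delta_{uv}A_{vu'}\Delta_{u'v'}A_{v'u}$ can be nonzero only if $u=u'$ or $v=v'$. Inclusion–exclusion yields
$$\operatorname{tr}(A\Delta A\Delta)=\|\Delta\mathbf e\|^2+\|\Delta^T\mathbf e\|^2-\|\Delta\|^2.$$
Therefore
$$\psi(\Delta)=\tfrac14\operatorname{tr}\Delta^2-\tfrac34\|\Delta\|^2+\tfrac34\|\Delta^T\mathbf e\|^2.$$
The result follows from $\operatorname{tr}\Delta^2\le\|\Delta\|^2$. ∎

Next, we express the isospectral constraint to second order. For complex $z,z'$ with $|z|,|z'|\le t$, we have $|p[z,z']|\le L_0-1$, and hence $|p(z)|\le tL_0$. Since $\varepsilon L\le1$, it follows that
$$|\varphi(z)-\varphi(z')|\ge\tfrac12|z-z'|,\qquad |\varphi'(z)-1|\le\tfrac12,\qquad |\varphi(z)|\le\tfrac12(d+t). \tag{3.3}$$
In particular, $\varphi$ is increasing on $[-s,s]$, and $|y_i|<d$ for $i\ge2$. Define
$$\tilde c_{11}:=0,\qquad \tilde c_{1j}=\tilde c_{j1}:=\frac{p(a_j)}{y_j-d},\qquad \tilde c_{ij}:=\frac{c_{ij}}{1+\varepsilon c_{ij}}\qquad(i,j\ge2).$$
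Let $\tilde\psi$ be defined like $\psi$, with $\tilde c_{ij}$ in place of $c_{ij}$. The preceding bounds give
$$|\tilde c_{ij}|\le L\quad(i,j\ge1),\qquad |\tilde c_{ij}-c_{ij}|\le2\varepsilon L_0^2\le\tfrac18\quad(i,j\ge2). \tag{3.4}$$

The next proof uses the standard contour technique of perturbation theory [5]. It applies to repeated eigenvalues and to perturbations that create Jordan blocks.

**Lemma 3.2.** *If the real matrix $dX_*+\Xi$ has the same characteristic polynomial as $dX_*$, and $\|\Xi\|\le b/4$, then*
$$\big|\langle P,\Xi\rangle+\tfrac12\tilde\psi(\Xi)\big|\le L^2b^{-3}\|\Xi\|^3.$$

*Proof.* On the circle $|z|=t$, let $G(z):=(\varphi(z)I-dX_*)^{-1}$. By (3.3) and the symmetry of $X_*$, we have $\|G\|_2\le2/b$. Thus $\|G\Xi\|\le2\|\Xi\|/b\le1/2$.

Equality of the characteristic polynomials gives $\det(I-G\Xi)=1$. The continuous function
$$S(z):=\sum_{k\ge1}\frac1k\operatorname{tr}\big((G(z)\Xi)^k\big)$$
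therefore satisfies $e^{-S(z)}=1$, so it is constant on the circle. Consequently,
$$\frac1{2\pi\mathrm i}\oint_{|z|=t}p(z)\varphi'(z)S(z)\,dz=0. \tag{3.5}$$

By (3.3), $\varphi-y_1$ has no zero in the disk. For $i\ge2$, the only zero of $\varphi-y_i$ there is the simple zero $a_i$. The residue theorem shows that the term $k=1$ contributes $\sum_{i\ge2}p(a_i)\widehat\Xi_{ii}=\langle P,\Xi\rangle$ to (3.5). It also gives
$$\frac1{2\pi\mathrm i}\oint_{|z|=t}\frac{p(z)\varphi'(z)}{(\varphi(z)-y_i)(\varphi(z)-y_j)}\,dz=\tilde c_{ij},$$
where the case $a_i=a_j$ with $i,j\ge2$ follows by continuity. Hence the term $k=2$ contributes $\frac12\tilde\psi(\Xi)$.

Since $|\operatorname{tr}W^k|\le\|W\|^k$ for $k\ge2$, the remaining terms of $S$ have total modulus at most $\frac23(2\|\Xi\|/b)^3$. The modulus of their contribution to (3.5) is at most
$$t\cdot tL_0\cdot\tfrac32\cdot\tfrac23\,(2\|\Xi\|/b)^3=8t^2L_0b^{-3}\|\Xi\|^3\le L^2b^{-3}\|\Xi\|^3.\qquad ∎$$

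**3.3. Quadratic growth.** We now combine the two lemmas. Put
$$f(C,X):=\|C-X\|^2+\|C^T\mathbf e-\mathbf e\|^2.$$

**Theorem 3.3.** *Let $A$ be $(d,s)$-admissible and let $0<\varepsilon\le\varepsilon_0$. Suppose that $C$ is stochastic, that $X$ is a real matrix with the same characteristic polynomial as $X_*$, and that*
$$\sigma:=\big(\|C-C_*\|^2+\|X-X_*\|^2\big)^{1/2}\le r.$$
*Then*
$$f(C,X)\ge\tau^2+\frac{\varepsilon}{48}\,\sigma^2.$$

*Proof.* Set $\Delta:=d(C-C_*)$, $\Xi:=d(X-X_*)$, and $w:=\Delta^T\mathbf e$. Then $\Delta\mathbf e=0$, and the entries of $\Delta$ outside the support of $A$ are nonnegative. Let $m_u$ be their sum in row $u$, and put $m:=\sum_um_u$. Since $\langle E,\Delta\rangle=0$, Lemma 3.1(i) gives
$$-\langle P,\Delta\rangle=\langle E-p(A),\Delta\rangle\ge m/4.$$
We have $d^2f(C,X)=\|\Delta-\Xi-\varepsilon P\|^2+\|w\|^2$ and $\|\Xi\|\le dr\le b/4$. By Lemma 3.2,
$$d^2\big(f(C,X)-\tau^2\big)\ge\frac{\varepsilon m}2+\|\Delta-\Xi\|^2+\|w\|^2-\varepsilon\tilde\psi(\Xi)-2\varepsilon L^2b^{-3}\|\Xi\|^3. \tag{3.6}$$

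To estimate $\tilde\psi(\Xi)$, define
$$\Delta'_{uv}:=A_{uv}(\Delta_{uv}+m_u/d),\qquad w':=\Delta'^T\mathbf e.$$
The matrix $\Delta'$ satisfies the hypotheses of Lemma 3.1(ii). The first column of $\widehat{\Delta'}$ is zero, so terms with $i=1$ or $j=1$ vanish in both $\psi(\Delta')$ and $\tilde\psi(\Delta')$. Thus (3.4) gives
$$\tilde\psi(\Delta')\le-\tfrac38\|\Delta'\|^2+\tfrac34\|w'\|^2.$$
Using $|\tilde c_{ij}|\le L$, we obtain
$$\begin{aligned}\tilde\psi(\Xi)&\le\tilde\psi(\Delta')+2L\|\Delta'\|\,\|\Xi-\Delta'\|+L\|\Xi-\Delta'\|^2\\&\le-\tfrac14\|\Delta'\|^2+\tfrac34\|w'\|^2+9L^2\|\Xi-\Delta'\|^2.\end{aligned}$$

The absolute values of the entries of $\Delta-\Delta'$ sum to $2m$. Hence $\|\Delta-\Delta'\|\le2m$ and $\|w-w'\|\le2m$, so that
$$\|\Delta'\|^2\ge\tfrac12\|\Delta\|^2-4m^2,\quad \|w'\|^2\le2\|w\|^2+8m^2,\quad \|\Xi-\Delta'\|^2\le2\|\Delta-\Xi\|^2+8m^2.$$
It follows that
$$\tilde\psi(\Xi)\le-\tfrac18\|\Delta\|^2+\tfrac32\|w\|^2+18L^2\|\Delta-\Xi\|^2+73L^2m^2.$$
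Substituting this into (3.6) and using $\varepsilon L^2\le1/36$, we get
$$d^2\big(f(C,X)-\tau^2\big)\ge\varepsilon m\big(\tfrac12-73L^2m\big)+\tfrac12\|\Delta-\Xi\|^2+\tfrac{\varepsilon}{8}\|\Delta\|^2-2\varepsilon L^2b^{-3}\|\Xi\|^3.$$

The first term is nonnegative, because $m\le n\|\Delta\|\le ndr\le1/(148L^2)$. The next two terms sum to at least $\varepsilon d^2\sigma^2/24$, because $d^2\sigma^2\le3\|\Delta\|^2+2\|\Delta-\Xi\|^2$. By (3.1), the last term has modulus at most $\varepsilon d^2\sigma^2/48$. ∎

## 4. Spurious local minimizers

In this section, we turn Theorem 3.3 into a statement about traps and apply it to three families of graphs. We allow $\Lambda$ to differ slightly from $\Lambda_A$, so that many graphs can serve the same prescribed spectrum. Put
$$\eta:=\min\Big\{\frac\tau4,\ \frac{\varepsilon r^2}{2304\,\tau}\Big\}. \tag{4.1}$$

**Lemma 4.1.** *Let $A$ be $(d,s)$-admissible, let $0<\varepsilon\le\varepsilon_0$, and let $\Lambda$ be real diagonal with $\|\Lambda-\Lambda_A\|\le\eta$. Then (2.1) has a trap $\mathcal T_A$ on which $\tau/2\le\|H\|\le2\tau$. Matrices $A$ that are not permutationally similar give inequivalent traps. If*
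$$8\tau\big(1+\sqrt{2/\delta_2}\big)\le r, \tag{4.2}$$
*then the RFR method started in $\mathcal T_A$ stays in $\mathcal T_A$.*

*Proof.* For $x=(Z,Q,U)$, put $C(x):=Z\odot Z$ and $X(x):=Q(\Lambda_A+U)Q^T$. Let $\sigma(x)$ be the distance defined in Theorem 3.3 for this pair. The numbers $\|H(x)\|$ and $f(C(x),X(x))^{1/2}$ differ by at most $\eta$. Define the open set
$$\mathcal T_A:=\{x\in\mathcal M:\ \sigma(x)<r/2,\ \|H(x)\|<\tau+3\eta\}.$$
The bounds on $\|H\|$ follow from Theorem 3.3 and $\eta\le\tau/4$. By (4.1),
$$(\tau+4\eta)^2\le\tau^2+12\tau\eta\le\tau^2+\varepsilon r^2/192.$$
Theorem 3.3 therefore gives the barrier
$$\|H(x)\|\ge\tau+3\eta\qquad\text{whenever}\quad r/2\le\sigma(x)\le r. \tag{4.3}$$

Since $X_*$ is symmetric, there is a point $x_*$ with $\sigma(x_*)=0$, and it satisfies $\|H(x_*)\|\le\tau+\eta$. By (4.3), a minimizer of $h$ on the compact set $\{\sigma\le r\}$ lies in $\mathcal T_A$. It is thus a local minimizer on $\mathcal M$, which proves (T1). Property (T2) follows directly from (4.3). So does (T3), since $\sigma(R_x(\xi))$ is uniformly continuous on the compact set where $\sigma(x)\le r/2$ and $\|\xi\|\le1$.

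For $x\in\mathcal T_A$, rounding the entries of $dC(x)$ to the nearest integers recovers $A$, because $dr<1$. This proves the assertion about inequivalence for the given $d$.

Finally, suppose that $x^k\in\mathcal T_A$. By (2.2), $\|\xi_k\|\le\tau\sqrt{2/\delta_2}$. The rows of $Z^k+(\xi_k)_Z$ have length at least one, so normalizing them is the nonexpansive projection onto the unit ball. Hence
$$\|C(x^{k+1})-C(x^k)\|\le2\|Z^{k+1}-Z^k\|\le2\tau\sqrt{2/\delta_2}.$$
At both iterates, $\|C(x)-X(x)\|\le\tau+4\eta\le2\tau$. Under (4.2), it follows that
$$\sigma(x^{k+1})\le\sigma(x^k)+2\|C(x^{k+1})-C(x^k)\|+4\tau<r.$$
Now (2.2) and (4.3) imply $x^{k+1}\in\mathcal T_A$. ∎

We first treat all orders $n\ge4$.

**Theorem 4.2.** *Let $n\ge4$ and $\delta_2>0$. For every sufficiently small $\varepsilon>0$, the list*
$$\lambda_1=1,\qquad\lambda_{j+1}=(1+\varepsilon)\cos\frac{j\pi}n+\frac{3\varepsilon}4\cos\frac{3j\pi}n\quad(1\le j\le n-1)$$
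*has a positive symmetric doubly stochastic realization, and (2.1) has a trap that the RFR method cannot leave.*

*Proof.* Let $A$ be the adjacency matrix of the path on $n$ vertices, with $A_{11}=A_{nn}=1$ added. Its bipartite graph is a cycle of length $2n\ge8$. For $0\le j<n$, the vector with entries $\cos((2u-1)j\pi/(2n))$ is an eigenvector with eigenvalue $2\cos(j\pi/n)$. Thus $A$ is $(2,2\cos(\pi/n))$-admissible.

Take $\gamma=0$. Since $p(2\cos\theta)=2\cos\theta+\frac32\cos3\theta$, the stated list is the diagonal of $\Lambda_A$. Its non-Perron part is symmetric about zero and lies in $(-1,1)$, so Lemma 2.2 applies. The radius $r$ is independent of $\varepsilon$, whereas $\tau$ is proportional to $\varepsilon$. Hence (4.2) holds for small $\varepsilon$, and Lemma 4.1 applies. ∎

*Example* 4.3. For $n=4$, the list is $(1,a,0,-a)$ with $a=(1+\varepsilon/4)/\sqrt2$. The matrices
$$(1-a)J+a\begin{bmatrix}\frac12&\frac12&0&0\\ \frac12&\frac12&0&0\\0&0&0&1\\0&0&1&0\end{bmatrix}\qquad\text{and}\qquad\frac12\begin{bmatrix}1&1&0&0\\1&0&1&0\\0&1&0&1\\0&0&1&1\end{bmatrix}$$
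are, for small $\varepsilon$, a positive solution and the matrix $Z\odot Z$ of a local minimizer with residual $\varepsilon/4$, respectively.

We now show that a spectrum close to $(1,0,\dots,0)$ can have a very large number of traps. We use two known results.

- (F1) If $q$ is an odd power of 2, the symplectic generalized quadrangle $W(q)$ has a polarity [14], and this polarity has $q^2+1$ absolute points [10, section 1.8]. Hence $W(q)$ has a symmetric incidence matrix $A_0$ of order $N=(q+1)(q^2+1)$, with row sums $q+1$ and trace $q^2+1$, whose bipartite graph has girth 8.
- (F2) Let $W$ be a real symmetric $N\times N$ matrix with entries $\zeta_{uv}\beta_{uv}$. Suppose that the $\beta_{uv}$ are fixed and that the $\zeta_{uv}$, $u\ge v$, are independent, centered, and bounded by one in modulus. By [1, Corollary 3.3], there is an absolute constant $K_0$ such that
$$\mathbb E\|W\|_2\le K_0\Big(\max_u\Big(\sum_v\beta_{uv}^2\Big)^{1/2}+\max_{u,v}|\beta_{uv}|\sqrt{\log N}\Big).$$

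Polarities were used to construct dense graphs without short even cycles in [6]. Controlling the spectrum of a graph lift through a signed matrix follows the approach of Bilu and Linial [2]. We use threefold lifts by reflections, which keep the spectrum paired.

**Theorem 4.4.** *There are absolute constants $c,K>0$ with the following property. Let $q$ be a sufficiently large odd power of 2, and let $n=3(q+1)(q^2+1)$. Then there is a real list $1,\lambda_2,\dots,\lambda_n$ such that*

(a) *it has a positive symmetric doubly stochastic realization, and $|\lambda_i|\le Kn^{-1/6}$ for $i\ge2$;*

(b) *problem (2.1) has at least $\exp(n^{4/3}/8)$ pairwise inequivalent traps;*

(c) *$\|H\|\ge c$ on each of these traps.*

*Given $\delta_2>0$, if $q$ is sufficiently large in terms of $\delta_2$, there is also a list satisfying* (a), (b), *and*

(c′) *the RFR method cannot leave any of these traps, and $\|H\|\ge c'n^{-2}$ on them, where $c'>0$ depends only on $\delta_2$.*

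*Proof.* We take $d=q+1$ and $\gamma=0$ and proceed in four steps.

*Step 1: The base graph.* Let $A_0$ be as in (F1). As in Lemma 3.1, $A_0^3-2qA_0$ is a $(0,1)$-matrix. Its row sums are $d^3-2qd=N$, so it is the matrix of ones. The eigenvalues of $A_0$ on $\mathbf e^\perp$ therefore belong to $\{0,\pm\sqrt{2q}\}$. Their sum is $q^2+1-d\ge0$. Thus they can be partitioned into pairs $\pm\sqrt{2q}$ and nonnegative singletons.

*Step 2: The lifts.* For each unordered pair $\{u,v\}$ with $(A_0)_{uv}=1$, including $u=v$, choose a label $\ell_{uv}=\ell_{vu}\in\mathbb Z_3$. Define a matrix of order $n=3N$ by
$$A_{(u,i),(v,j)}=\begin{cases}1&\text{if }(A_0)_{uv}=1\text{ and }i+j=\ell_{uv},\\0&\text{otherwise,}\end{cases}\qquad i,j\in\mathbb Z_3.$$
This gives at least $3^{Nd/2}$ distinct symmetric matrices satisfying (A1). They also satisfy (A2), because a cycle in the bipartite graph of $A$ projects to a closed nonbacktracking walk of the same length in that of $A_0$.

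Put $\omega=e^{2\pi\mathrm i/3}$ and $B_{uv}=(A_0)_{uv}\omega^{\ell_{uv}}$. Write a vector in the form $(u,i)\mapsto z_u+z'_u\omega^i+z''_u\omega^{-i}$. Then $A$ acts as
$$(z,z',z'')\mapsto(A_0z,\ \overline Bz'',\ Bz').$$
Since $\overline B=B^*$, the spectrum of $A$ consists of that of $A_0$, the singular values of $B$, and their negatives.

Choose the labels independently and uniformly. Applying (F2) to the real and imaginary parts of $B$, and using $N\le d^3$, gives $\mathbb E\|B\|_2=O(\sqrt d)$. By Markov's inequality, there is an absolute constant $K_1\ge2$ such that at least half of the labelings satisfy $\|B\|_2\le s:=K_1\sqrt d$. For large $q$, the corresponding matrices are $(d,s)$-admissible. Keeping one from each permutation similarity class, we obtain a family $\mathcal A$ with
$$|\mathcal A|\ge\frac{3^{Nd/2}}{2\,n!}.$$

The function $\varphi$ is odd and increasing on $[-s,s]$. Hence, for $A\in\mathcal A$ and $0<\varepsilon\le\varepsilon_0$, the non-Perron entries of $\Lambda_A$ are paired. By (3.3), their moduli are at most $3s/(2d)=O(n^{-1/6})$. Lemma 2.2 shows that each $\Lambda_A$ satisfies (a).

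*Step 3: The parameters.* For large $q$, (3.1) gives
$$d\asymp n^{1/3},\qquad b=\tfrac12,\qquad L\asymp d,\qquad\varepsilon_0\asymp d^{-2},\qquad r\asymp n^{-2}.$$
Each row of $p(A)$ has $d$ entries equal to $1$ and $N-d$ entries equal to $3/4$. Its other entries are zero. Thus
$$\|P\|^2=\|p(A)\|^2-p(d)^2=3N\big(d+\tfrac9{16}(N-d)\big)-\big(d+\tfrac34(N-d)\big)^2,$$
which lies between $\frac{11}{16}N^2$ and $3N^2$. Consequently, $\tau$ and $\eta$ are the same for all $A\in\mathcal A$, and $\tau\asymp\varepsilon d^2$.

For (c), take $\varepsilon=\varepsilon_0$, so that $\tau\asymp1$. For (c′), choose $\varepsilon$ to give equality in (4.2). Then $\varepsilon\le\varepsilon_0$ for large $q$, and $\tau$ has order $n^{-2}$ with constants depending on $\delta_2$. In both cases, (4.1) gives $\eta\ge n^{-5}$ for large $q$.

*Step 4: A common spectrum.* Arrange the diagonal of each $\Lambda_A$ in decreasing order and regard it as a point of $[-1,1]^n$. For large $n$, this cube can be divided into
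$$\lceil4\sqrt n/\eta\rceil^n\le n^{6n}$$
cubes of diameter at most $\eta/2$. One of them contains the points of at least $3^{Nd/2}/(2n^{7n})$ members of $\mathcal A$. Since $d\ge N^{1/3}$,
$$\tfrac12Nd\log3\ge\tfrac12\,3^{-4/3}(\log3)\,n^{4/3}>0.126\,n^{4/3}.$$
The number of these members therefore exceeds $\exp(n^{4/3}/8)$ for large $n$.

Let $\Lambda$ be $\Lambda_A$ for one of them. Lemma 4.1 applies to all of them with this same $\Lambda$. It gives (b), together with (c) or (c′). Any other ordering of $\Lambda$ is handled by applying the same permutation to all the diagonals. ∎

Finally, we determine how large the residual at a local minimizer can be. We again use two known results.

- (F3) There are simple 6-regular graphs whose orders and girths tend to infinity and whose eigenvalues, apart from a simple eigenvalue 6, lie in $[-2\sqrt5,2\sqrt5]$. These are the nonbipartite Ramanujan graphs of [7].
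- (F4) For 6-regular graphs with girth tending to infinity, the empirical eigenvalue distributions converge weakly to a symmetric distribution on $[-2\sqrt5,2\sqrt5]$ with a density that is positive in the interior [8].

**Lemma 4.5.** *If all prescribed eigenvalues lie in $[-1,1]$, then every local minimizer of (2.1) satisfies $\|H\|\le\sqrt{6n}$.*

*Proof.* Put $C=Z\odot Z$, $X=Q(\Lambda+U)Q^T$, and $w=C^T\mathbf e-\mathbf e$. Since $h$ is convex in $U$, comparison with $U=0$ gives
$$\|C-X\|\le\|C\|+\|\Lambda\|\le2\sqrt n.$$
The segment from $C$ to $J$ lifts, by entrywise square roots with suitable signs, to a continuous curve in $\mathcal{OB}$ starting at $Z$. Local minimality along this segment yields $\langle C-X,J-C\rangle-\|w\|^2\ge0$. As $\|J-C\|^2=\|C\|^2-1\le n$, we obtain $\|w\|^2\le2n$. ∎

**Theorem 4.6.** *There is an absolute constant $c>0$ such that, for infinitely many $n$, some spectrum of a positive symmetric doubly stochastic matrix of order $n$ gives a trap on which $\|H\|\ge c\sqrt n$. Thus the order in Lemma 4.5 is optimal.*

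*Proof.* Let $A$ be the adjacency matrix of a graph from (F3) with girth at least 7. Then $A$ is $(6,2\sqrt5)$-admissible, and $A^3$ has zero diagonal. Take $\gamma=1/2$ and $\varepsilon=\varepsilon_0$, which is now an absolute constant. Since
$$\|P\|^2=\|p(A)\|^2-p(6)^2\ge6n-p(6)^2,$$
Lemma 4.1 with $\Lambda=\Lambda_A$ gives the required trap for large $n$.

It remains to prove solvability. Arrange the $a_i$ in decreasing order. By (F4), the quantile functions of $a_2,\dots,a_n$ converge on $(0,1)$ to a function that extends continuously to $[0,1]$, with endpoint values $\pm2\sqrt5$. They are monotone and, by (F3), bounded by these values. The convergence is therefore uniform. By symmetry of the limiting distribution,
$$\max_{2\le i\le n}|a_i+a_{n+2-i}|\to0.$$
Since $\varphi-\varepsilon/2$ is a fixed odd polynomial, $y_i+y_{n+2-i}\to\varepsilon>0$ uniformly in $i$. Hence $y_2/6,\dots,y_n/6$ is paired for large $n$, and Lemma 2.2 applies. ∎

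## 5. Extensions

In this section, we record consequences for perturbed data, for the starting points of [16], and for the model of [15].

**Corollary 5.1.** *The solvability and trapping conclusions of Theorems 4.2, 4.4, and 4.6 persist under all sufficiently small real perturbations of $\lambda_2,\dots,\lambda_n$. In particular, the prescribed eigenvalues can be taken distinct.*

*Proof.* In each proof, $\|\Lambda-\Lambda_A\|\le\eta/2$, so Lemma 4.1 still applies after a perturbation of norm at most $\eta/2$. In the positive symmetric realization, keep the eigenvectors and perturb the non-Perron eigenvalues. This preserves the row and column sums, and it preserves positivity for small perturbations. ∎

In [16, (6.1)], a starting matrix $C^0=Z^0\odot Z^0$ is obtained by normalizing the row sums of a matrix with independent uniform entries in $(0,1)$. Then $Q^0$ and $U^0$ are the orthogonal factor and the strictly upper triangular part of a real Schur form of $C^0$.

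**Corollary 5.2.** *Under the hypotheses of Lemma 4.1, suppose that the diagonal of $\Lambda_A$ and the blocks of the Schur form are sorted by decreasing real part. Then this random starting point lies in $\mathcal T_A$ with positive probability.*

*Proof.* Let $C^0\to C_*$. Any limit point of the sorted Schur forms is symmetric and quasi-triangular. A symmetric limit of $2\times2$ blocks with nonreal eigenvalues has a double eigenvalue and is therefore scalar. So the Schur forms converge to the sorted diagonal form of $C_*$.

It follows that $U^0\to0$ and, since $\varphi$ is increasing, that $Q^0\Lambda_A(Q^0)^T\to X_*$. Thus $\sigma(x^0)\to0$ and $\limsup\|H(x^0)\|\le\tau+\eta$. Hence $x^0\in\mathcal T_A$ whenever $C^0$ is close enough to $C_*$, and this event has positive probability. ∎

*Remark* 5.3. Enforcing the column sums exactly does not remove the barrier. For real spectra, the merit function of [15] is $h$ restricted to positive doubly stochastic matrices $C=Z\odot Z$. Each $\mathcal T_A$ contains such points, for example with $C=(1-\theta)C_*+\theta J$ and small $\theta>0$. By (T2), no continuous descent path from these points reaches a solution.

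## 6. Concluding remarks

We have shown that the convergence theorem of [16] cannot be strengthened to guarantee a solution from every starting point, or from almost every starting point. The obstruction belongs to the cost function. It occurs for distinct real eigenvalues with positive symmetric realizations, and for non-Perron eigenvalues that tend to zero as the order grows.

These results are compatible with the successful experiments in [16]. We give no quantitative lower bound on the probability of starting in a trap, and our constants are not optimized. For the unmodified RFR method, we also need the smallness condition (4.2) to exclude long steps. The larger residuals in Theorems 4.4(c) and 4.6 are proved for local minimizers, for the isospectral flow, and for descent methods with short steps.

We do not know whether traps exist for solvable data with $\max_{i\ge2}|\lambda_i|=o(n^{-1/6})$. Admissible matrices cannot reach this range: (A2) forces $n\ge d+d(d-1)^2$, and $nd=\operatorname{tr}A^2\le d^2+(n-1)s^2$ then bounds $s/d$ below by a constant multiple of $n^{-1/6}$. A different construction would be needed.
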